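# Bernstein–Kantorovich estimators with exact marginals and no added bias: existence and the square root threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the marginals are known, the Bernstein–Kantorovich estimator of a copula density has the Kantorovich polynomial as its expectation, but its own marginals are not uniform. We ask whether some estimator has the same expectation under every copula density and is a copula density for every sample. For $n$ independent, identically distributed observations in a fixed dimension $K\ge2$, and a common polynomial order $m\ge2$, the smallest $n$ for which this is possible is of exact order $m^2$. The estimator constructed is a U-statistic whose expected $L_1$ distance from the usual estimator is $O(\sqrt{m/n})$. If $m^2=o(n)$, it also inherits the strong $L_1$ and pointwise convergence of the usual estimator. For the histogram on the same cells, no sample size is enough.

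*AMS subject classification:* 62G07; 62H05

*Keywords:* Copula; Given marginals; Kantorovich polynomial; U-statistic; Unbiased estimation

## 1. Introduction and notation

This paper is concerned with estimating a copula density $f$ on $[0,1]^K$ from data whose marginal distributions are given. Sancetta [9] studied the estimator $f_n$ obtained by smoothing the histogram with Bernstein–Kantorovich polynomials. Its expectation is the Kantorovich polynomial $\mathcal K_mf$, which is again a copula density. However, $f_n$ itself is in general not one [9, Section 2.1.2]: the marginals, which are the only thing known in advance, are reproduced with error.

We ask whether this can be repaired without changing the expectation. Three properties are wanted at once: nonnegativity, uniform marginals, and expectation $\mathcal K_mf$ for every $f$. Any two are easy to obtain. We show that, for a common order $m$, all three can be had when $n$ exceeds a large multiple of $m^2$, and cannot when $n$ is below a small multiple of $m^2$. The exponent is the same in every dimension.

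The usual repairs act on the coefficients of the polynomial. Sancetta and Satchell [10] defined Bernstein copulas through nonnegative coefficients with marginal constraints. Such constraints can be imposed on the observed table by raking [1] or by quadratic programming [14]. If ranks are used, the empirical Bernstein copula is a copula exactly when its degrees divide $n$ (Segers et al. [11, Proposition 2.5]). Proposition 6 below shows that no repair with nonnegative coefficients can preserve the expectation, whatever $n$ is. This is an instance of the conflict between unbiasedness and range restrictions studied by Hoeffding [4].

The closest positive results that we know of concern Bernoulli factories. Given coins whose biases form a doubly stochastic matrix, Niazadeh et al. [6] generate a permutation matrix with exactly that mean. Paes Leme and Schneider [8] allow zero entries, and Paes Leme and Niazadeh [7] reduce the number of flips. These procedures use a random, unbounded amount of data. Here the sample size is fixed, and it is the smoothing that makes a solution possible. Away from the faces of codimension two, $\mathcal K_mf$ has an exponentially small positive lower bound that does not depend on $f$, and this leaves room to correct exponentially rare errors.

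Two classical devices enter the construction. Products of expectations are estimated from disjoint subsamples, as in the theory of U-statistics [2]. Two random subsamples of one sample are compared, as in the permutation argument of Vapnik and Chervonenkis [12].

Section 2 defines the estimator and gives the results. Section 3 contains the proofs.

### 1.1. Notation

Throughout, $K\ge2$ and the orders are $m=(m_1,\dots,m_K)$, labelled so that $m_1\ge\dots\ge m_K\ge2$. Put $|m|:=m_1+\dots+m_K$ and $N:=m_1+1$. For an integer $d\ge1$ and $t\in[0,1]$,
$$P_{i,d}(t):=\binom di t^i(1-t)^{d-i},\qquad b_{i,d}:=(d+1)P_{i,d},$$
both being zero if $i\notin\{0,\dots,d\}$. For $0\le i\le d$, $b_{i,d}$ is a beta density, and $\sum_ib_{i,d}=d+1$.

The observations $U_1,\dots,U_n$ take values in $[0,1]^K$. The *label* of $U_s$ in coordinate $k$ is $X_{sk}:=\min\{\lfloor(m_k+1)U_{sk}\rfloor,m_k\}$. The estimator of [9] and its expectation are
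$$f_n(u):=\frac1n\sum_{s=1}^n\prod_{k=1}^Kb_{X_{sk},m_k}(u_k),\qquad \mathbb Ef_n=\mathcal K_mf.\tag{1}$$

The *discrepancy* of a list of labels from $\{0,\dots,d\}$ is the vector $\varepsilon\in\mathbb R^{d+1}$ such that label $i$ has relative frequency $(1+\varepsilon_i)/(d+1)$. Its entries sum to zero. For $A\subset\{1,\dots,n\}$, $\varepsilon^k(A)$ is the discrepancy of $(X_{sk})_{s\in A}$, with $d=m_k$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $L_1$ norm and $I\{\cdot\}$ for an indicator. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Copula density estimation with exact marginals

We first modify the beta densities in a single coordinate. For an order $d$ and $\varepsilon\in\mathbb R^{d+1}$ with zero sum, let $S_i:=\varepsilon_0+\dots+\varepsilon_i$, so that $S_{-1}=S_d=0$. For $0\le i\le d$ define
$$\psi_i(t;\varepsilon):=S_i\,b_{2i+1,2d}(t)-S_{i-1}\,b_{2i-1,2d}(t).$$
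This is linear in $\varepsilon$, and
$$\sum_{i=0}^d\psi_i(t;\varepsilon)=0,\qquad\int_0^1\psi_i(t;\varepsilon)\,dt=\varepsilon_i.\tag{2}$$
Let $\delta:=1/(12B)$, where $B\ge1$ is the absolute constant of Lemma 10, and set
$$h_{i,d}(t;\varepsilon):=\begin{cases}\dfrac{b_{i,d}(t)+\psi_i(t;\varepsilon)}{1+\varepsilon_i}&\text{if }\|\varepsilon\|\le\delta,\\[2mm] b_{i,d}(t)&\text{otherwise.}\end{cases}$$
When the discrepancy is small, these densities compensate exactly for the unequal frequencies of the labels.

Next, let $r:=\lfloor(n-1)/(2K)\rfloor$. A *split* consists of an index $\tau\in\{1,\dots,n\}$ and $2K$ disjoint sets $G_1,\dots,G_K,H_1,\dots,H_K$ of $r$ indices each, none containing $\tau$. We write $\mathbb E^*$ and $\Pr^*$ for averages over all splits, with the sample held fixed. Define
$$h^k(t):=h_{X_{\tau k},m_k}\bigl(t;\varepsilon^k(G_k\cup\{\tau\})\bigr),\qquad \Theta:=\prod_{k=1}^K\frac{I\{\|\varepsilon^k(H_k)\|\le\delta/4\}}{p_k}.$$
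Here $p_k$ is the probability that $r$ independent uniform labels from $\{0,\dots,m_k\}$ have a discrepancy of norm at most $\delta/4$. It does not depend on $f$. The weight $\Theta$ suppresses samples whose marginals are far from uniform. Put
$$g(u):=\mathbb E^*\Bigl[\Theta\prod_{k=1}^Kh^k(u_k)\Bigr],\qquad\bar\Theta:=\mathbb E^*\Theta,\qquad e_k(t):=\mathbb E^*\bigl[\Theta\,(h^k(t)-1)\bigr].$$

Finally, let $\nu$ be the uniform density on $J:=[1/(4K),1-1/(4K)]$, and let
$$\nu_k(u):=\prod_{l\ne k}\nu(u_l),\qquad w(u):=\sum_{k=1}^K\nu_k(u)-(K-1)\prod_{l=1}^K\nu(u_l).$$
The estimator is
$$\hat f_n(u):=g(u)+(1-\bar\Theta)\,w(u)-\sum_{k=1}^Ke_k(u_k)\,\nu_k(u).\tag{3}$$

The results use the following conditions.

**Condition 1.** $U_1,\dots,U_n$ are independent, with a common copula density $f$.

**Condition 2.** $n\ge C_0\,(K\ln K)\,m_1|m|$, where $C_0$ is a sufficiently large absolute constant.

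**Definition 3.** A *copula version* of an estimator $\tilde f_n$ is an estimator $\hat f$, computed from the same $n$ observations and possibly an independent randomization, such that

(a) $\hat f$ is a copula density for every outcome;

(b) under Condition 1, $\mathbb E\hat f=\mathbb E\tilde f_n$ a.e., for every copula density $f$.

**Theorem 4.** (i) *Under Condition 2, $\hat f_n$ is a copula version of $f_n$.*

(ii) *If $f_n$ has any copula version, then*
$$n\ge\tfrac16\,(m_1-1)(m_2+\dots+m_K).$$

**Remark 5.** With a common order $m_1$, the smallest $n$ for which $f_n$ has a copula version lies between
$$\tfrac16(K-1)\,m_1(m_1-1)\qquad\text{and}\qquad\lceil C_0K^2(\ln K)\,m_1^2\rceil.$$
More generally, for fixed $K$ the two bounds have the same order whenever $m_1/m_2$ stays bounded.

Neither the histogram nor its coefficients can be repaired in this way.

**Proposition 6.** *For every $n$, the histogram on the cells used in (1) has no copula version. Moreover, no copula version of $f_n$ is always of the form $\sum_i\hat q_i\prod_kb_{i_k,m_k}(u_k)$ with all $\hat q_i\ge0$.*

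The next result shows that the repair moves the estimator very little.

**Theorem 7.** *Suppose Condition 1 holds.*

(i) *Under Condition 2, $\mathbb E\|\hat f_n-f_n\|_1\le CK^{3/2}\sqrt{m_1/n}$.*

(ii) *If $K$ is fixed and the orders depend on $n$ with $m_1^2=o(n)$, then almost surely*
$$\sup_{u\in[0,1]^K}\frac{|\hat f_n(u)-f_n(u)|}{1+f_n(u)}=O\Bigl(\sqrt{m_1(m_1+\ln n)/n}\Bigr).$$

**Corollary 8.** *Under the assumptions of Theorem 7(ii), the following hold with probability one. First, $\|\hat f_n-f\|_1\to0$ if and only if $\|f_n-f\|_1\to0$. Second, $\hat f_n\to f$ uniformly on every set on which $f$ is bounded and $f_n\to f$ uniformly. In particular, $\hat f_n(u)\to f(u)$ wherever $f_n(u)\to f(u)<\infty$.*

**Remark 9.** Take a common order $m_1$ and independent data. The requirement $m_1^2=o(n)$ then follows from the growth condition in the pointwise result of [9, Theorem 10]. For $K\ge4$ it also follows from the growth condition in the $L_1$ result [9, Theorem 8]. For $K=2,3$, orders $m_1\asymp n^{3/5}$ satisfy the latter condition, yet $f_n$ has no copula version for large $n$.

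For smooth $f$, the variance of $f_n$ at an interior point is of order $m_1^{K/2}/n$, and the mean square optimal order is $n^{2/(K+4)}$ (see [10]). This choice satisfies $m_1^2=o(n)$. The bound in Theorem 7(i) is of no larger order than the corresponding standard deviation.

### 2.1. Further remarks

#### 2.1.1. Where the threshold comes from

On the face $u_1=0$, $\mathcal K_mf$ depends only on the mass in the first slab of cells. Two given slabs contain no observation with probability about $e^{-2n/N}$. On that event the estimator must still place unit mass along the face, without knowing at which end it belongs. The beta densities at opposite ends have an overlap that is exponentially small in their order. Unbiasedness is possible only if the probability of the event does not exceed this overlap, and this forces $n/N$ to be at least of order $m_2$.

#### 2.1.2. Dependent observations

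The identity $\mathbb Ef_n=\mathcal K_mf$ needs no independence, and [9] allows uniformly mixing data. Theorem 4(i) does not extend to that class. Consider the stationary chain that repeats its last value with probability $\kappa<1$ and otherwise draws afresh from $f$. Its uniform mixing coefficients are at most $\kappa^j$.

Suppose one estimator is always a copula density and has expectation $\mathcal K_mf$ for all $f$ and $\kappa$. The proof of Theorem 4(ii) applies to the event $\{U_1=\dots=U_n,\ U_{11}\ge2/N\}$ and gives $(1-2/N)\kappa^{n-1}\le1/2$. For $m_1\ge4$ this fails as $\kappa\to1$.

#### 2.1.3. Limitations

The estimator (3) is not a polynomial. It averages over all splits, and we do not give a fast algorithm for evaluating it exactly. The constant $C_0$ has not been optimized. For a common order, the bounds in Theorem 4 differ by a factor of order $K\ln K$. They also leave the threshold undetermined when $m_1/m_2\to\infty$.

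## 3. Proofs

We begin with the one-dimensional construction. In Lemmas 10 and 11 the order $d$ is dropped from $P_{i,d}$, $b_{i,d}$ and $h_{i,d}$, and
$$\ell_i:=1+\min\{i,d-i\},\qquad a_i(\varepsilon):=|\varepsilon_i|+|S_i|/\sqrt{\ell_i}.$$
Now $S_i$ is a sum of $i+1$ entries of $\varepsilon$, and also minus the sum of the other $d-i$. The Cauchy–Schwarz inequality therefore gives $a_i(\varepsilon)\le2\|\varepsilon\|$.

**Lemma 10.** *There is an absolute constant $B\ge1$ such that*
$$|\psi_i(t;\varepsilon)|\le B\,a_i(\varepsilon)\,b_i(t)$$
*for all $d\ge1$, $0\le i\le d$, $t\in[0,1]$ and $\varepsilon$ with zero sum.*

**Proof.** We first show that, uniformly in $t$,
$$P_{i\pm1}(t)\le C\ell_i^{-1/2},\qquad|P_{i+1}(t)-P_{i-1}(t)|\le C\ell_i^{-1}.\tag{4}$$
This is trivial if $\ell_i<8$. Suppose $\ell_i\ge8$ and let $v:=d\,t(1-t)$.

For $|\theta|\le\pi$, the binomial characteristic function has modulus
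$$\bigl(1-4t(1-t)\sin^2(\theta/2)\bigr)^{d/2}\le\exp(-2v\theta^2/\pi^2).$$
Fourier inversion bounds the two quantities in (4) by $Cv^{-1/2}$ and $Cv^{-1}$. This settles the case $v\ge\ell_i/8$.

If $v<\ell_i/8$, the binomial mean is within $2v<\ell_i/4$ of $0$ or of $d$. The points $i\pm1$ are at distance at least $\ell_i-2$ from both, hence at least $\ell_i/2$ from the mean. Chebyshev's inequality gives $P_{i\pm1}(t)\le1/(2\ell_i)$, and (4) follows.

Now put
$$c_i:=\frac{\binom di^2}{\binom{2d}{2i}}=\frac{\binom{2i}i\binom{2d-2i}{d-i}}{\binom{2d}d},\qquad\alpha_i:=\frac{2i+2}{2i+1},\qquad\beta_i:=\frac{2d-2i+2}{2d-2i+1}.$$
Since $\binom{2j}j\asymp4^j/\sqrt{j+1}$, we have $c_i^{-1}\le C\sqrt{\ell_i}$. Also $\alpha_i,\beta_i\in[1,1+1/\ell_i]$. Comparing binomial coefficients gives
$$b_{2i+1,2d}=\frac{2d+1}{d+1}\,\frac{\alpha_i}{c_i}\,b_iP_{i+1},\qquad b_{2i-1,2d}=\frac{2d+1}{d+1}\,\frac{\beta_i}{c_i}\,b_iP_{i-1}.$$
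Using $S_{i-1}=S_i-\varepsilon_i$,
$$\psi_i=\frac{2d+1}{d+1}\,\frac{b_i}{c_i}\,\bigl[S_i(\alpha_iP_{i+1}-\beta_iP_{i-1})+\varepsilon_i\beta_iP_{i-1}\bigr].$$
By (4), the bracket is at most $C(|S_i|/\ell_i+|\varepsilon_i|/\sqrt{\ell_i})$ in absolute value. $\square$

This bound yields the three properties of the modified densities that we need.

**Lemma 11.** (i) *Each $h_i(\cdot\,;\varepsilon)$ is a probability density, and*
$$|h_i-b_i|\le3B\,a_i(\varepsilon)\,I\{\|\varepsilon\|\le\delta\}\,b_i\le b_i/2.$$

(ii) *Let $\varepsilon$ be the discrepancy of a list of labels. The average of $h_i(t;\varepsilon)$ over the entries $i$ of the list equals $1$ if $\|\varepsilon\|\le\delta$. Otherwise it lies in $[0,d+1]$.*

(iii) *Let $\varepsilon$ be the discrepancy of independent uniform labels $Y_0,\dots,Y_r$. Then $\mathbb E[h_i(t;\varepsilon)\mid Y_0=i]=b_i(t)$.*

**Proof.** If $\|\varepsilon\|\le\delta$, then $h_i$ integrates to one by (2), and $h_i-b_i=(\psi_i-\varepsilon_ib_i)/(1+\varepsilon_i)$. Part (i) follows from Lemma 10, $\delta\le1/12$ and $a_i\le2\delta=1/(6B)$.

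The average in (ii) is $(d+1)^{-1}\sum_i(1+\varepsilon_i)h_i$. If $\|\varepsilon\|\le\delta$, it equals $(d+1)^{-1}\sum_i(b_i+\psi_i)=1$ by (2). Otherwise use $0\le b_i\le d+1$.

For (iii), exchangeability gives $\Pr(Y_0=i\mid\varepsilon)=(1+\varepsilon_i)/(d+1)$. By linearity of $\psi_i$, the conditional expectation equals
$$\mathbb E[(1+\varepsilon_i)h_i(t;\varepsilon)]=b_i(t)+\psi_i\bigl(t;\mathbb E[\varepsilon I\{\|\varepsilon\|\le\delta\}]\bigr)+b_i(t)\,\mathbb E[\varepsilon_iI\{\|\varepsilon\|>\delta\}].$$
The law of $\varepsilon$ and the Euclidean norm are invariant under permutations of $\{0,\dots,d\}$. Hence each of the vectors $\mathbb E[\varepsilon I\{\|\varepsilon\|\le\delta\}]$ and $\mathbb E[\varepsilon I\{\|\varepsilon\|>\delta\}]$ has equal entries. These entries sum to zero, so both vectors vanish. $\square$

We also need to control the discrepancy of a random subsample.

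**Lemma 12.** *Let $d\le m_1$, and let $\varepsilon$ be the discrepancy of at least $r$ labels from $\{0,\dots,d\}$. The labels are drawn either without replacement from a list with discrepancy $\varepsilon^0$, or independently and uniformly, in which case $\varepsilon^0:=0$.*

(i) *If $\|\varepsilon^0\|\le1/2$ and $0<x\le1$, then*
$$\Pr(\|\varepsilon-\varepsilon^0\|>x)\le5^N\exp\{-rx^2/(16N)\}.$$

(ii) *If $\|\varepsilon^0\|>\delta/2$, then*
$$\Pr(\|\varepsilon\|\le\delta/4)\le\exp\{-r\delta^2/(48N)\}.$$

**Proof.** For a unit vector $y$, the quantity $\langle y,\varepsilon-\varepsilon^0\rangle$ is the centred sample mean of $(d+1)y_Y$, where $Y$ runs over the labels drawn. This variable is bounded by $N$ in absolute value and has second moment at most $N(1+\|\varepsilon^0\|)$.

By Hoeffding [3, Theorem 4], the moment generating function of a sum drawn without replacement is at most that of the sum drawn with replacement. So Bernstein's inequality holds under both schemes:
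$$\Pr(\langle y,\varepsilon-\varepsilon^0\rangle\ge z)\le\exp\Bigl\{-\frac{rz^2}{N(2+2\|\varepsilon^0\|+4z/3)}\Bigr\}.\tag{5}$$

The unit sphere of $\mathbb R^{d+1}$ has a $1/2$-net with at most $5^N$ points [13, Corollary 4.2.13]. The norm of any vector is at most twice its largest inner product with a point of the net. Applying (5) with $z=x/2$ gives (i).

For (ii), take $y=-\varepsilon^0/\|\varepsilon^0\|$ and $z=\|\varepsilon^0\|/2>\delta/4$. The event $\|\varepsilon\|\le\delta/4$ implies the event in (5). The bound in (5) is then at most $\exp\{-rz^2/(N(2+6z))\}$, which decreases in $z$. Its value at $z=\delta/4$ gives (ii). $\square$

Define
$$\gamma:=5^N\exp\{-r\delta^2/(256N)\},\qquad\lambda:=(4K)^{-|m|}.$$
Condition 2 gives $r\ge n/(4K)$ and $r/N\ge C_0|m|(\ln K)/6$. Since $N\le|m|$,
$$N\ln5+\ln(8KN)+|m|\ln(4K)\le C|m|\ln K.$$
We may therefore fix $C_0$ so that Condition 2 implies
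$$8KN\gamma\le\lambda\exp\{-r\delta^2/(512N)\}.\tag{6}$$

The next lemma is the central step. Its bounds hold for every sample, however unlikely.

**Lemma 13.** *Under Condition 2, for every sample, every split, and all $k$ and $t$,*
$$0\le\Theta\le1+2K\gamma\le2,\qquad|e_k(t)|\le2N\gamma.$$

**Proof.** Lemma 12(i) with $x=\delta/4$ gives $p_k\ge1-\gamma$. By (6), $K\gamma\le1/2$, so $\Theta\le(1-\gamma)^{-K}\le1+2K\gamma\le2$.

Under $\Pr^*$, condition on the sets $H_1,\dots,H_K$ and $G_k\cup\{\tau\}$. This fixes $\Theta$ and $\varepsilon^k(G_k\cup\{\tau\})$, and leaves $\tau$ uniform on $G_k\cup\{\tau\}$. By Lemma 11(ii),
$$|e_k(t)|\le2N\,{\Pr}^*\bigl(\|\varepsilon^k(H_k)\|\le\delta/4,\ \|\varepsilon^k(G_k\cup\{\tau\})\|>\delta\bigr).$$

Let $\varepsilon^0:=\varepsilon^k(\{1,\dots,n\})$. Each of $H_k$ and $G_k\cup\{\tau\}$ is a sample without replacement from $\{1,\dots,n\}$. If $\|\varepsilon^0\|\le\delta/2$, the second event in the display has probability at most $\gamma$, by Lemma 12(i). If $\|\varepsilon^0\|>\delta/2$, the first event has probability at most $\gamma$, by Lemma 12(ii). $\square$

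**Proof of Theorem 4(i).** We check the marginals, the expectation and the sign in turn.

*Marginals.* Each $h^l$ integrates to one. Hence $\int e_l=0$, and the $k$th marginal of $g$ is $\bar\Theta+e_k$. The $k$th marginal of $w$ is $1+(K-1)\nu-(K-1)\nu=1$. The $k$th marginal of $e_l(u_l)\nu_l(u)$ is $e_k$ if $l=k$ and zero otherwise. So the $k$th marginal of (3) is
$$\bar\Theta+e_k+(1-\bar\Theta)-e_k=1.$$

*Expectation.* Fix a split and assume Condition 1. In each coordinate the labels are independent and uniform, whatever $f$ is. The sets $H_k$ are disjoint, so $\mathbb E\Theta=1$, and $\Theta$ is independent of $(h^1,\dots,h^K)$.

The sets $G_k$ are disjoint too, so $h^1,\dots,h^K$ are conditionally independent given $U_\tau$. By Lemma 11(iii), their conditional means are $b_{X_{\tau k},m_k}$. Averaging over $U_\tau$ and over splits gives
$$\mathbb Eg=\mathcal K_mf,\qquad\mathbb E\bar\Theta=1,\qquad\mathbb Ee_k(t)=\frac1{m_k+1}\sum_ib_{i,m_k}(t)-1=0.$$
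Therefore $\mathbb E\hat f_n=\mathcal K_mf$.

*Nonnegativity.* Let $T$ be the set of points with at most one coordinate outside $J$. Outside $T$, the functions $w$ and $\nu_k$ vanish, so $\hat f_n=g\ge0$.

On $J$ the density $\nu$ takes the value $\nu_0:=2K/(2K-1)$, and $1\le\nu_0^{K-1}\le2$. On $J^K$ we have $w=\nu_0^{K-1}K/(2K-1)$, and on $T\setminus J^K$ we have $w=\nu_0^{K-1}$. Thus
$$\nu_k\le2\ \text{ everywhere},\qquad1/2\le w\le2\ \text{ on }T.\tag{7}$$

Let $u\in T$, and choose $k$ such that $u_l\in J$ for all $l\ne k$. For these $l$, Lemma 11(i) gives
$$h^l(u_l)\ge\tfrac12(m_l+1)(4K)^{-m_l}\ge(4K)^{-m_l}.$$
Hence
$$g(u)\ge\lambda\,\mathbb E^*[\Theta h^k(u_k)]=\lambda\bigl(\bar\Theta+e_k(u_k)\bigr).$$
By Lemma 13 and (7),
$$\hat f_n(u)\ge\lambda\bar\Theta+(1-\bar\Theta)w(u)-2N\gamma-4KN\gamma.$$
If $\bar\Theta\le1$, the first two terms sum to at least $\lambda$, because $w(u)\ge1/2\ge\lambda$. If $\bar\Theta>1$, they sum to at least $\lambda-4K\gamma$. In both cases $\hat f_n(u)\ge\lambda-8KN\gamma$, which is nonnegative by (6). $\square$

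**Proof of Theorem 4(ii).** For $0\le i,j\le m_1$ define the cube
$$Q(i,j):=[i/N,(i+1)/N)\times[j/N,(j+1)/N)^{K-1}.$$
Let $f$ be the uniform density on the union of
$$Q(0,0),\qquad Q(1,m_1),\qquad Q(i,i-1)\quad(2\le i\le m_1).$$
Define $f'$ in the same way, with the first two cubes replaced by $Q(0,m_1)$ and $Q(1,0)$. Both are copula densities.

Let $A$ be the event that $U_{s1}\ge2/N$ for all $s\le n$. Under both densities, $A$ has probability $(1-2/N)^n>0$, and the conditional law of the sample given $A$ is the same.

Suppose $\hat f$ is always a copula density. Then $f_A:=\mathbb E[\hat f\mid A]$ is a copula density, and it is the same under $f$ and $f'$. Since $\hat f\ge0$,
$$\Pr(A)\,f_A\le\min\{\mathbb E_f\hat f,\ \mathbb E_{f'}\hat f\}.$$
Integrating out $u_2,\dots,u_K$ gives, for almost every $u_1$,
$$(1-2/N)^n\le\int\min\{\mathbb E_f\hat f(u),\ \mathbb E_{f'}\hat f(u)\}\,du_2\cdots du_K.\tag{8}$$

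If $\hat f$ is a copula version of $f_n$, the two expectations are $\mathcal K_mf$ and $\mathcal K_mf'$. These are continuous, so (8) also holds at $u_1=0$. There $b_{i,m_1}(0)=N\,I\{i=0\}$. Because $m_k\le m_1$, the cube $Q(0,0)$ lies in the first cell of every coordinate, and $Q(0,m_1)$ lies in the last cell of every coordinate $k\ge2$. So at $u_1=0$,
$$\mathcal K_mf=\prod_{k\ge2}b_{0,m_k}(u_k),\qquad\mathcal K_mf'=\prod_{k\ge2}b_{m_k,m_k}(u_k).$$

Bounding the minimum by the geometric mean, the right side of (8) is at most $\prod_{k\ge2}\rho_{m_k}$, where
$$\rho_d:=\int_0^1\sqrt{b_{0,d}\,b_{d,d}}\,dt=\frac{\Gamma(d/2+1)^2}{d!}.$$
We have $\rho_2=1/2$, $\rho_3=3\pi/32<2^{-3/2}$ and $\rho_{d+2}/\rho_d=(d+2)/(4d+4)\le1/2$. Hence $\rho_d\le2^{-d/2}$ for $d\ge2$, and
$$(1-2/N)^n\le2^{-(m_2+\dots+m_K)/2}.$$
The result follows from $-\ln(1-2/N)\le2/(m_1-1)$ and $(\ln2)/4>1/6$. $\square$

**Proof of Proposition 6.** Take $f$ and $f'$ as above. For $u_1<1/N$, the expected histograms under $f$ and $f'$ have disjoint supports in $(u_2,\dots,u_K)$. For a copula version of the histogram, the right side of (8) would vanish for almost all such $u_1$, which is impossible.

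Now suppose $f_n$ had a copula version with coefficients $\hat q_i\ge0$. The Bernstein polynomials are linearly independent. Hence the table $\hat q$ would have uniform margins, and its expectation would be the table of cell probabilities. The histogram with cell masses $\hat q_i$ would then contradict the first part. $\square$

**Proof of Theorem 7.** Write $b^k:=b_{X_{\tau k},m_k}$, so that $f_n(u)=\mathbb E^*\prod_kb^k(u_k)$.

(i) The functions $h^k$, $b^k$ and $w$ are probability densities. By (3) and Lemma 13,
$$\|\hat f_n-f_n\|_1\le2\,\mathbb E^*|\Theta-1|+2KN\gamma+\sum_{k=1}^K\mathbb E^*\|h^k-b^k\|_1.$$
For a fixed split, $\mathbb E|\Theta-1|=2\,\mathbb E(\Theta-1)^+\le4K\gamma$.

Let $\varepsilon:=\varepsilon^k(G_k\cup\{\tau\})$. The formula for the binomial variance gives $\mathbb E\varepsilon_i^2\le N/r$ and $\mathbb ES_i^2\le N\ell_i/r$. Hence $\mathbb Ea_i(\varepsilon)\le2\sqrt{N/r}$. Given $\varepsilon$, the label $X_{\tau k}$ equals $i$ with probability $(1+\varepsilon_i)/(m_k+1)$, and $1+\varepsilon_i\le2$ when $\|\varepsilon\|\le\delta$. Lemma 11(i) therefore gives
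$$\mathbb E\|h^k-b^k\|_1\le12B\sqrt{N/r}.$$
By (6), $KN\gamma\le C\sqrt{N/r}$. Since $r\ge n/(4K)$, part (i) follows.

(ii) Condition 2 holds for large $n$. Put
$$\eta_n^2:=16\,(N/r)\,\bigl(2N+(K+2)\ln n\bigr).$$
Then $\eta_n\to0$, and $\eta_n$ has the order stated in the theorem. Take $n$ large enough that $\eta_n\le\delta/4$. Call a split *regular* if the $2K$ discrepancies $\varepsilon^k(H_k)$ and $\varepsilon^k(G_k\cup\{\tau\})$ all have norm at most $\eta_n$.

By Lemma 12(i), a fixed split is irregular with probability at most $2Kn^{-K-2}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely the proportion of irregular splits is at most $n^{-K}$ for all large $n$.

On a regular split, $1\le\Theta\le1+2K\gamma$ and $|h^k-b^k|\le6B\eta_nb^k$. On any split, $\Theta\prod_kh^k$ and $\prod_kb^k$ both lie in $[0,2(3N/2)^K]$. Therefore
$$|g-f_n|\le\bigl[(1+2K\gamma)(1+6B\eta_n)^K-1\bigr]f_n+2(3N/2)^Kn^{-K}.$$
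Also $|1-\bar\Theta|\le2K\gamma+n^{-K}$. So, by Lemma 13 and (7),
$$|\hat f_n-g|\le4K\gamma+2n^{-K}+4KN\gamma.$$
Since $N^2=o(n)$ and $N\gamma=O(\sqrt{N/r})$, the two bounds add up to $O(\eta_n)(1+f_n)$. $\square$

**Proof of Corollary 8.** We have $\int(1+f_n)=2$, so Theorem 7(ii) gives $\|\hat f_n-f_n\|_1\to0$ almost surely. On a set where $f$ is bounded and $f_n\to f$ uniformly, $f_n$ is eventually uniformly bounded. The same theorem then gives $\hat f_n-f_n\to0$ uniformly on that set. $\square$
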